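# Collaborative Learning with a Bayes Point Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *collaborative learning*, $k$ players with different data distributions seek one classifier that is accurate for all of them. A majority vote of $d$-dimensional halfspaces reaches error $\varepsilon$ from $\tilde O((d+k)/\varepsilon)$ examples in total, while the standard route to a single halfspace takes about $kd/\varepsilon$. This paper settles whether a single halfspace can match the vote up to logarithms. At margin $\gamma$, the centre of mass of a log-concave posterior matches it up to a factor $\tilde O(\log(1/\gamma))$. With no margin assumption, a weighted average of an ensemble matches it up to a factor $\tilde O(\sqrt k)$, and no learner can avoid a factor $k^c$, for an absolute constant $c>0$.

## 1 Introduction

Several populations often have to share one classifier. If one rule labels all of their data correctly, then examples from one population should help the others. Blum et al. (2017) showed that they do: serving many populations takes little more data than serving one. Their classifier is a majority vote. This paper asks what it costs to insist on a single linear classifier.

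### 1.1 Collaborative Learning

Each of $k$ **players** has a distribution $\mathcal D_j$ over labelled points in $\mathbb R^d$. An example is written as one vector $a$, the input multiplied by its $\pm1$ label. The **error** of a weight vector $w$ for player $j$ is
$$\mathrm{err}_j(w):=\mathbb P_{a\sim\mathcal D_j}[a\cdot w\le0].$$
The problem is **realisable**: some $w^*$ has zero error for every player.

The learner draws examples one at a time, from players that it chooses adaptively. With probability $1-\delta$, it must return a classifier with error at most $\varepsilon$ for every player. The learner is **proper** if that classifier is a single weight vector. Its **overhead** is its total number of examples divided by $(d+k)/\varepsilon$. The notation $\tilde O$ hides logarithmic factors.

### 1.2 Votes vs. Points

Majority votes achieve overhead $\tilde O(1)$. The standard proper learner draws $\tilde O(d/\varepsilon)$ examples from each player and fits them all, so its overhead is about $k$ when $d\ge k$.

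Awasthi et al. (2023) posed the cost of properness as an open problem. Zhang et al. (2024) showed that the full factor $k$ is needed for a specially constructed class in the agnostic setting. That construction says nothing about linear classifiers, and leaves a basic case open: *can halfspaces be learned properly with polylogarithmic overhead, or even with overhead polynomially smaller than $k$?*

### 1.3 Averages vs. Majorities

Bernstein, Farhang and Yue (2021) bound the risk of kernel interpolation by identifying it with a *Bayes point*, the centre of mass of a log-concave ensemble. Wherever that point errs, a constant fraction of the ensemble errs too. This holds input by input, so one point inherits the ensemble's guarantee under every distribution at once. That is the property collaborative learning needs.

Without log-concavity, one member with a huge score can overrule all the others in an average. This paper shows that the members can still be balanced, at a cost of $\sqrt k$. It also shows that scores spread over many scales make some polynomial cost unavoidable.

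### 1.4 Contributions

The paper gives two proper learners:

- **§4.1** A Bayes point machine has overhead $\tilde O(\log(1/\gamma))$ at margin $\gamma$.
- **§3.2, §4.2** For arbitrary distributions, a point in the convex hull of an ensemble has overhead $\tilde O(\sqrt k)$.

It then shows that polylogarithmic overhead is impossible in general:

- **§5** Every proper learner has overhead $k^{\Omega(1)}$ when $d\ge k$.

The worst-case cost of properness for halfspaces is therefore polynomial in $k$, but sublinear. The paper does not determine the exponent, and the one proved in §5 is very small.

## 2 Related Work

**Collaborative learning.** The overhead of majority votes was reduced to $O(\log k)$ by Chen et al. (2018) and by Nguyen and Zakynthinou (2018). Peng (2024) and Zhang et al. (2024) treat the agnostic case, and Hanashiro et al. (2026) treat bounded label noise. Larsen et al. (2024) study derandomisation without requiring a proper output. Convex surrogates (Haghtalab et al., 2022) do return one weight vector, but their guarantees for classification depend polynomially on $1/\gamma$.

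**Bayes point machines.** The term is due to Herbrich et al. (2001). The use of Lemma 1 below to control the centre of mass appears in Gilad-Bachrach et al. (2004) as well as in Bernstein et al. (2021). Cutting-plane mistake bounds go back to Maass and Turán (1994). Section 4.1 combines these with the validation step of Angluin (1988). It keeps validation data until it fails, in the spirit of the reusable holdout (Dwork et al., 2015).

**Proper learning.** Helly's theorem turns a $1-O(1/d)$ supermajority of halfspaces into one halfspace (Bousquet et al., 2020). Section 3.2 replaces $d$ by the number of players that can be dissatisfied at once. The doubling rule of §4.2 is borrowed from Clarkson (1995).

**Query complexity.** The lower bound amplifies a constant gap by composition, as Kothari et al. (2015) did for subcube partitions. Hiding an answer at an address that is hard to compute resembles the cheat sheets of Aaronson et al. (2016). The use of large powers of one number follows tropical linear programming (Allamigeon et al., 2018). Chen and Patel (2022) show that testing separability takes nearly as many examples as learning, and §5.2 uses an elementary form of that phenomenon.

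## 3 Theory of the Shared Point

> *Can one voice speak for the whole committee?*

This section gives two conditions under which an average of weight vectors can stand in for their vote. The first is known and needs log-concavity. The second applies to finite ensembles.

### 3.1 An Optimistic Vote–Point Lemma

**Lemma 1 (Grünbaum, 1960; Caplin and Nalebuff, 1991).** *Under a log-concave probability density on $\mathbb R^d$, every closed halfspace that contains the mean has probability at least $1/e$.*

So an example that defeats the Bayes point also defeats a $1/e$ fraction of the ensemble, whichever player supplies it.

### 3.2 A Pessimistic Vote–Point Lemma

For a general ensemble, topology takes the place of convex geometry. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^T$.

**Lemma 2 (Knaster, Kuratowski and Mazurkiewicz, 1929).** *Let $C_1,\dots,C_T\subseteq\Delta$ be closed. If every $\lambda\in\Delta$ lies in some $C_t$ with $\lambda_t>0$, then all $T$ sets have a common point.*

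> **Lemma 3 (Pessimistic vote–point).** *Let each $\mathcal D_j$ have finite support. Suppose that $w_1,\dots,w_T$ satisfy:*
>
> 1. *Each point of their convex hull has error above $\varepsilon$ for at most $s$ players.*
> 2. *Each player $j$ has a set $I_j$ of at most $q$ indices with $\sum_{t\notin I_j}\mathrm{err}_j(w_t)\le\varepsilon$.*
>
> *If $T>sq$, then some point of the hull has error at most $\varepsilon$ for every player.*

*Proof.* Let $B_j$ be the set of $\lambda\in\Delta$ with $\mathrm{err}_j(\sum_t\lambda_tw_t)>\varepsilon$. Each condition $a\cdot w\le0$ is closed and there are finitely many examples, so $B_j$ is closed. An average errs only where some member of positive weight errs. Hence every $\lambda\in B_j$ puts positive weight on $I_j$.

Suppose that the sets $B_j$ cover $\Delta$, and define the closed sets
$$C_t:=\bigcup_{j:\,t\in I_j}\Big\{\lambda\in B_j:\ \lambda_t=\max_{t'\in I_j}\lambda_{t'}\Big\}.$$
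These satisfy the hypothesis of Lemma 2, so some $\lambda$ lies in all of them. The sets $I_j$ with $\lambda\in B_j$ then cover all $T$ indices. There are at most $s$ such sets, so $T\le sq$, a contradiction. ∎

## 4 Two Proper Learners

Each lemma of §3 leads to a learner. In both, the **version space** $V$ is the set of $w$ with $a\cdot w>0$ for every training example $a$.

### 4.1 With a Margin

Fix a log-concave prior density $P$ that is positive near the origin. The **Bayes point** is the mean of $P$ conditioned on $V$. The training set starts empty, and each player draws a validation **batch**. The $i$th batch drawn overall has $\lceil\log(i(i+1)/\delta)/\varepsilon\rceil$ examples. The learner repeats two steps:

1. Compute the Bayes point. If it makes no error on any current batch, return it.
2. Otherwise the first player with an error **objects**. That player moves one misclassified example to the training set, discards the batch and draws a new one. The other players keep their batches.

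The problem has **margin** $\gamma$ if $a\cdot w^*\ge\gamma\|a\|\|w^*\|$ almost surely for every player.

> **Theorem 1 (Collaborative Bayes point).** *The probability that this learner returns a vector with error above $\varepsilon$ for some player is at most $\delta$. At all times it has drawn at most $k+2.2\log(1/P(V))$ batches. With margin $\gamma$ and the uniform prior on the unit ball, it halts after at most*
> $$B\Big\lceil\frac1\varepsilon\log\frac{B(B+1)}\delta\Big\rceil\ \text{ examples},\qquad B:=k+2.2\,d\log(2/\gamma).$$

*Proof.* Fix $i$ and condition on the history before batch $i$ is drawn. Consider a phantom run in which that batch never causes an objection, and all other draws are unchanged. Its output is independent of batch $i$.

If batch $i$ is still held when the real run halts, then the two runs coincide and the output makes no error on that batch. The probability that this happens while its owner has error above $\varepsilon$ is at most $\delta/(i(i+1))$. Summing over $i$ gives the first claim.

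By Lemma 1, each objection multiplies $P(V)$ by at most $1-1/e<e^{-1/2.2}$. This gives the second claim. With margin $\gamma$, the set $V$ contains the open ball of radius $\gamma/2$ about $w^*/(2\|w^*\|)$. Thus $P(V)\ge(\gamma/2)^d$, which gives the third. ∎

Two features of the theorem deserve comment.

First, $P(V)$ is the Bayesian evidence of the training set. The $k$ players pay for its logarithm once between them, and the learner does not need to know $\gamma$.

Second, the learner can be made efficient. For the uniform prior, the approximate centroids of Bertsimas and Vempala (2004) still remove a constant fraction of the volume per objection, with high probability. The running time is then polynomial in $d$, $k$, $1/\varepsilon$, $\log(1/\delta)$ and $\log(1/\gamma)$.

### 4.2 Without a Margin

> **Theorem 2 (Collaborative hull point).** *For arbitrary realisable distributions, there is a proper learner that uses $\tilde O(\sqrt k\,(d+k)/\varepsilon)$ examples.*

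The proof uses two standard bounds for a class of VC dimension $D$, each holding with probability $1-\delta$ (Anthony and Bartlett, 1999). The *additive* bound says that $O((D+\log\frac1\delta)/\varepsilon^2)$ examples estimate all errors to within $\varepsilon$. The *relative* bound says that after $O((D\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ examples, true and empirical errors are each at most twice the other plus $\varepsilon$.

*Proof.* It is enough to reach error $O(\varepsilon)$ and then rescale $\varepsilon$.

**Finite support.** Replace each $\mathcal D_j$ by the uniform distribution on $N=O((d+\log\frac k\delta)/\varepsilon^2)$ independent draws from it. With probability $1-\delta/2$, this changes no error by more than $\varepsilon$. The $N$ points are generated only when first needed, so each simulated draw costs at most one real draw.

By Sauer's lemma, there are now at most $(kN+1)^d$ error patterns. Put $\Lambda:=d\log(kN+1)+\log10$.

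**An error budget.** Let $n_j$ count the training examples drawn so far from player $j$. For fixed $w$, the quantity $\mathbb I[w\in V]\exp(\sum_jn_j\,\mathrm{err}_j(w))$ is a supermartingale, since $(1-x)e^x\le1$. Apply the maximal inequality and a union bound over patterns. With probability $0.9$, at all times,
$$\sum_jn_j\,\mathrm{err}_j(w)\le\Lambda\quad\text{for every }w\in V.\tag{1}$$

**The ensemble.** Set
$$s:=\lceil\sqrt k\rceil,\qquad T:=sq+1,\qquad m:=\lceil2(q+\log10k)/\varepsilon\rceil,$$
where $q$ is the least positive integer with $2^q>10Tm\Lambda$. Thus $q=O(\log(k\Lambda/\varepsilon))$.

Draw $\lceil\Lambda/(\varepsilon s)\rceil$ training examples from each player. In each round $t=1,\dots,T$, choose any $w_t\in V$ and test it on $m$ fresh examples from each player. A player who sees an error objects, and doubles $n_j$ by drawing new training examples. Abort if the doublings would cost more than $10Tm\Lambda$ in total.

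Player $j$ objects with probability at most $m\,\mathrm{err}_j(w_t)$. So a round in which $w_t$ satisfies (1) has expected doubling cost at most $m\Lambda$. By Markov's inequality, with probability $0.8$, (1) holds and the run does not abort.

Let $I_j$ be the set of rounds in which player $j$ objects. Those doublings cost at least $2^{|I_j|}-1$, so $|I_j|\le q$.

**The conditions of Lemma 3.** Every point of the hull fits the initial training set. By (1), it has error above $\varepsilon$ for at most $s$ players.

For the second condition, fix $j$. Multiply a running product by $1/2$ when player $j$ objects, and otherwise by $1/u$, where $u:=\exp(-m\,\mathrm{err}_j(w_t)/2)$. The player stays silent with probability at most $u^2$, so the expected factor is at most $u+(1-u^2)/2\le1$. With probability $0.9$, all $k$ products therefore stay below $10k$. In that case
$$\sum_{t\notin I_j}\mathrm{err}_j(w_t)\le\frac2m(q\log2+\log10k)\le\varepsilon.$$
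By Lemma 3, some point of the hull has error at most $\varepsilon$ for everyone.

**Selection.** The hull has VC dimension at most $T$. Draw $\tilde O(T/\varepsilon)$ fresh examples per player and return the hull point with the smallest worst empirical error. By the relative bound, the whole run reaches error $7\varepsilon$ with probability at least $0.6$. Repeating it $O(\log(1/\delta))$ times and selecting in the same way gives the required confidence.

The initial draws and the doublings cost $\tilde O(k+\sqrt k\,d/\varepsilon)$. Testing and selection cost $\tilde O(k^{3/2}/\varepsilon)$. ∎

No claim is made about the running time of the selection step.

## 5 The Price of a Point

This section proves the lower bound. Each player will hold a hidden bit that takes $r$ examples to read. Making use of a bit occupies about $r$ coordinates of the weight vector, and many bits share the same coordinates. The goal is a problem in which far more bits must be read than are ever used at once.

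### 5.1 Queries and Width

A **promise function** $F$ maps a subset of $\{0,1\}^N$ to $\{0,1\}$. Write $\mathrm R(F)$ for its randomised query complexity with error $1/3$. The composition $F\circ G$ applies $G$ to $N$ disjoint blocks of bits, and then applies $F$ to the results.

A **sabotaged input** is a string over $\{0,1,*\}$ that can be completed both to a 0-input and to a 1-input. The **sabotage complexity** $\mathrm{RS}(F)$ is the least worst-case expected number of queries with which a randomised algorithm always finds a $*$ in such a string.

**Lemma 4 (Ben-David and Kothari, 2018).** *All promise functions satisfy $\mathrm R(F)\ge\mathrm{RS}(F)/3$ and $\mathrm{RS}(F\circ G)\ge\mathrm{RS}(F)\,\mathrm{RS}(G)$.*

Say that $F$ has **width** $W$ and **size** $S\ge\max(N,W)$ if, for every $K\ge1$, there exist:

- a partition of the bits into at most $W$ **classes**;
- a nonempty bounded polytope $U=\{u\ge0:Eu=b\}$ in at most $S$ variables;
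- a number $\Gamma\ge1$ and a linear map $\lambda:U\to[0,\Gamma]^N$,

with the following two properties.

1. **Witness.** For every 1-input $x$, some $\lambda(u)$ is supported on the ones of $x$ and has at most one nonzero entry per class.
2. **Leader.** For every 0-input $x$ and every $u\in U$, some bit $j$ with $x_j=0$ **leads**. This means that $\lambda_j\ge1/\Gamma$, and $\lambda_j\ge K\lambda_{j'}$ for every other $j'$ in its class.

> **Lemma 5 (Widths multiply).** *If $F$ and $G$ have widths $W,W'$ and sizes $S,S'$, then $F\circ G$ has width $WW'$ and size $2SS'$.*

*Proof.* Take the data $E',b',\Gamma',\lambda'$ for $G$ with parameter $K$. Take the data for $F$ with parameter $K\Gamma'^2$. To each outer bit $i$, attach variables $u^i\ge0$ with $E'u^i=\lambda_i(u)\,b'$. By boundedness, $u^i$ is $\lambda_i(u)$ times a point of the polytope for $G$.

Give bit $(i,j)$ the value $\lambda'_j(u^i)$, and let its class be the pair of classes of $i$ and $j$. The new bound is $\Gamma\Gamma'$. Products of witnesses are witnesses.

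For a 0-input, take a leading zero $i$ of the outer input, and then a leading zero $j$ of block $i$. Its value is at least $\lambda_i/\Gamma'\ge1/(\Gamma\Gamma')$, and at least $K$ times that of any classmate in block $i$. A classmate in another block $i'$ has value at most $\lambda_{i'}\Gamma'\le\lambda_i/(K\Gamma')$. So $(i,j)$ leads. ∎

### 5.2 Bits as Players

> **Lemma 6 (Learner to query algorithm).** *Let $F$ have width $W$ and size $S$. Let $r\ge1$ be an integer, $d\ge(r+1)W+S+1$, $k\ge2S+1$ and $\varepsilon\le1/4$. If a proper learner reaches error $\varepsilon$ with probability $0.9$ from at most $n$ examples, then*
> $$\mathrm R(F)\le40\,\varepsilon n/r+W.$$

*Proof.* The proof turns an input $x$ into a learning problem.

**Hiding a bit.** For each bit $j$, draw $\theta_j$ uniformly from $[-1,1]^r$, once. A **probe** of that bit is
$$\xi=(\zeta,\ \zeta\cdot\theta_j+\tau x_j),\qquad\zeta\text{ fresh and uniform on }[-1,1]^r.$$
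Any $r$ draws of $\zeta$ are almost surely linearly independent. Given these, the vector of products $\zeta\cdot\theta_j$ has a density, and translation is continuous in $L^1$. By dominated convergence, there is $\tau\in(0,1]$ for which the laws of $r$ probes under $x_j=0$ and $x_j=1$ are within total variation $1/(20S)$.

Put $H:=(2r+1)/\tau$, and take the data for $F$ with $K:=2HS$.

**The players.** Let $v$ be coordinates on the affine hull of $U$. The weight vector is $w=(v_0,v,z_1,\dots,z_W)$, with one block $z_c\in\mathbb R^{r+1}$ per class. Examples will be described as strict affine inequalities in $(v,z)$, made homogeneous by $v_0$.

One player holds the inequality $v_0>0$. At most $S$ players each hold one of the inequalities that define the relative interior of $U$. For each bit $j$, in class $c$, one player draws a probe $\xi$ and presents the inequality $\mu_j(v)+\xi\cdot z_c>0$, where
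$$\mu_j:=\frac1{4\Gamma}-\lambda_j+H\sum_{j'\in c,\ j'\ne j}\lambda_{j'}.$$
Each player presents its own kind of example with probability $4\varepsilon$, and presents $v_0>0$ otherwise. Spare players present only $v_0>0$, and spare coordinates are unused.

**A 1-input is realisable.** Take $v_0=1$ and a witness $v$. If class $c$ has a nonzero entry $\lambda_j$, put $z_c:=\lambda_j(-\theta_j,1)/\tau$. Otherwise put $z_c:=0$.

Probes of bit $j$ then have $\xi\cdot z_c=\lambda_j$, while probes of its classmates have $|\xi\cdot z_c|\le H\lambda_j$. So every probe inequality holds with slack at least $1/(4\Gamma)$. A small move of $v$ into the relative interior of $U$ satisfies the remaining players.

**An accurate output decides $F$.** Call $w$ **valid** if $v_0>0$ and, after rescaling to $v_0=1$, the point $v$ lies in $U$ and every $j$ with $\mu_j(v)\le0$ has $x_j=1$.

Every $w$ with error at most $\varepsilon$ for all players is valid. Indeed, violating a fixed inequality costs error at least $4\varepsilon$. If $x_j=0$, then $\xi$ and $-\xi$ have the same law, so $\mu_j\le0$ costs error at least $2\varepsilon$.

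For a 0-input no $w$ is valid, because a leading zero has $\mu_j\le\lambda_j(\tfrac14-1+\tfrac12)<0$.

Two classmates always have $\mu_j+\mu_{j'}>0$ on $U$. Validity can therefore be checked with at most $W$ queries.

**The simulation.** Run the learner, generating the first $r$ probes of each bit as if it were zero. If a further probe of bit $j$ is needed, query $x_j$ and continue from the true conditional law given the first $r$ probes. Reject if the learner asks for more than $n$ examples or receives more than $40\varepsilon n$ probes. Otherwise accept exactly when its output is valid.

This makes at most $40\varepsilon n/r+W$ queries and never accepts a 0-input. On a 1-input, the simulated data are within total variation $0.05$ of the true data. On the true data, the probe limit is exceeded with probability at most $0.1$, by Markov's inequality. The acceptance probability is thus at least $0.75$. ∎

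### 5.3 A Function Harder than It Is Wide

The next function can be pictured on a cylinder covered by closed curves. A *key* may lie on the curve of zero mean height. Hidden *dents* change which curve that is, and finding each dent takes about one lap of the cylinder.

**Tracks.** Let $g:\mathbb R\to\mathbb R$ be the identity outside $(-2,1)$ and linear on $[-2,0]$ and $[0,1]$, with $g(0)=-1$. For integers $i$, put $g_i(y):=i+g(y-i)$. A **track** is a cyclic sequence $(\varphi_b)_{b\in\mathbb Z_p}$ in which each map is the identity, some $g_i$ or some $g_i^{-1}$. All these maps are strictly increasing and move points by at most $1$.

On an interval $[i,i+1)$, the difference $\varphi_b-\mathrm{id}$ has one of seven shapes, up to translation. Encode each **cell** $(b,i)$, for $-p\le i<p$, by seven indicator bits, one per shape.

**Dents.** A **dent** with top $\alpha$ and bottom $\beta$ is a run of consecutive maps
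$$g_\alpha,\ g_{\alpha-1},\ \dots,\ g_\beta,\ g_\beta^{-1},\ \dots,\ g_{\alpha-1}^{-1},\ g_\alpha^{-1}.$$
Applied in order, these compose to the identity.

Follow a point $y\le\alpha$ through the dent. By induction, after $g_i$ it is still at $y$ if $y\le i-2$, and otherwise it lies in $(i-2,i-1]$. The second half of the dent retraces the first. So for $\beta\le y\le\alpha$, the distance below $y$, summed over the steps of the dent, is
$$D(y)=(y-\beta)^2+O(\alpha-\beta).$$
Each $g_i$ is applied only to points in $(-\infty,i]$, where its slope is at most $1$. Every intermediate height is therefore a 1-Lipschitz function of $y\le\alpha$.

Consider a track made of identities and non-overlapping dents. Its **level curve** through $y$ is the cyclic sequence $\sigma_{b+1}=\varphi_b(\sigma_b)$ that equals $y$ between dents. The sum of this sequence is $py$ minus the values $D(y)$ of the dents, wherever they are placed.

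**The function.** Fix $m:=5376$ and a large integer $Z$. Asymptotic notation in this subsection refers to $Z\to\infty$. Put $p:=Z^{3^{m+1}}$ and $\ell_t:=p/Z^{3^t}$ for $1\le t\le m+1$. Then
$$\ell_1=o(p),\qquad\ell_t^2/p=o(\ell_t),\qquad\ell_{t+1}=o(\ell_t^2/p).$$
Choose **digits** $n_1,\dots,n_m\in\{1,2,3,4\}$ and set $y_0:=0$. For $t=1,\dots,m$, let dent $t$ have top $\lceil y_{t-1}\rceil+\ell_t$ and bottom $\lceil y_{t-1}\rceil-n_t\ell_t$. Let $y_t$ be the zero of
$$A_t(y):=py-D_1(y)-\dots-D_t(y).$$

The dents occupy $o(p)$ positions, so $A_t$ is continuous with slope at least $p-o(p)$. Also $A_t(y_{t-1})=-(n_t^2+o(1))\ell_t^2$. Hence $0\le y_t-y_{t-1}=o(\ell_t)$, and $y_t$ stays below the tops of dents $1,\dots,t$. Below those tops the slope of $A_t$ is at most $p$, so
$$y_t-y_{t-1}=(n_t^2+o(1))\,\ell_t^2/p.\tag{2}$$

The **key** is the single map $g_{\lceil y_m\rceil}$, which moves $y_m$ strictly down. A 0-input of $f$ is a track consisting of these $m$ dents, for any digits and any non-overlapping placement, with identities elsewhere. A 1-input is such a track with one identity replaced by the key.

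> **Lemma 7 (Narrowness).** *For large $Z$, the function $f$ has width $28p$ and finite size.*

*Proof.* Let the class of a bit consist of its position $b$, its shape and its row $i$ modulo $4$.

**A curve for each 1-input.** Each 1-input $x$ has a cyclic sequence $\sigma^x$ in $[-p,p)$ with
$$\sigma^x_{b+1}>\varphi^x_b(\sigma^x_b)\ \text{ for all }b,\qquad\sum_b\sigma^x_b=0.\tag{3}$$
To see this, number the positions so that the key is at position $p$. Start at $\sigma_1=y$ and put $\sigma_{b+1}=\varphi^x_b(\sigma_b)+\eta$ for $1\le b<p$.

At $\eta=0$, the sum is $A_m(y)$ and $\sigma_p=y$. So for small $\eta>0$, some $y$ near $y_m$ makes the sum zero. The inequality at $b=p$ then holds by continuity, because the key moves $y_m$ strictly down.

**The polytope.** Let $\nu$ be the number of 1-inputs, and put $M:=(K\nu)^2$. The vector $\lambda^x$ has one nonzero entry for each position $b$. It sits on the bit of cell $(b,\lfloor\sigma^x_b\rfloor)$ that equals one in $x$, and its value is $M^{\sigma^x_1+\dots+\sigma^x_b}$. By (3), this exponent is periodic in $b$.

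Let $U$ be the simplex of weights $(u_x)$ on the 1-inputs, with $\lambda(u):=\sum_xu_x\lambda^x$. Choose $\Gamma$ so that all nonzero entries of the $\lambda^x$ lie in $[\nu/\Gamma,\Gamma]$. The witness property is immediate.

**The leader property.** Fix a 0-input with maps $\varphi_b$ and a point $u\in U$, and suppose that no zero bit leads. For $u_x>0$, define
$$e^x_b:=\log_Mu_x+\sigma^x_1+\dots+\sigma^x_b,\qquad Y_b:=\max_xe^x_b,\qquad\sigma_b:=Y_b-Y_{b-1}.$$
Directly from these definitions,
$$e^x_b\ge Y_b-\kappa\quad\Longrightarrow\quad\sigma_b\le\sigma^x_b+\kappa\ \text{ and }\ \sigma_{b+1}\ge\sigma^x_{b+1}-\kappa.\tag{4}$$
Fix $b$. Let $x$ attain $Y_b$, and let $j$ be the bit that $\lambda^x$ uses at position $b$. Then $\lambda_j\ge M^{Y_b}\ge1/\Gamma$.

Suppose that bit $j$ equals one in the 0-input. Then the two tracks agree on that cell. By (3), and (4) with $\kappa=0$,
$$\sigma_{b+1}\ge\sigma^x_{b+1}>\varphi_b(\sigma^x_b)\ge\varphi_b(\sigma_b).$$

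Suppose instead that bit $j$ equals zero. It does not lead, so some classmate has $\lambda_{j'}>M^{Y_b}/K$. Some $x'$ that uses $j'$ therefore has $e^{x'}_b>Y_b-\frac12$. The two rows differ by at least $4$, so $|\sigma^x_b-\sigma^{x'}_b|>3$. Applying (4) to both $x$ and $x'$ gives
$$\sigma_{b+1}>\max(\sigma^x_b,\sigma^{x'}_b)-\tfrac32>\min(\sigma^x_b,\sigma^{x'}_b)+\tfrac32\ge\sigma_b+1\ge\varphi_b(\sigma_b).$$

Thus $\sigma_{b+1}>\varphi_b(\sigma_b)$ at every position. The maps of a 0-input are increasing and compose to the identity around the cycle. This gives $\sigma_1>\sigma_1$, a contradiction. ∎

> **Lemma 8 (Hardness).** *For large $Z$, $\mathrm{RS}(f)\ge mp/96=56p$.*

*Proof.* Call the dents **features** $1,\dots,m$, and call the key feature $m+1$. Draw the digits and the $m+1$ starting positions independently and uniformly. With probability at least $1/2$, no features overlap. In that case, put a $*$ on each bit where the tracks with and without the key differ.

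A feature **touches** cell $(b,i)$ if its map at position $b$ is not the identity on $[i,i+1)$. Finding a $*$ requires a query to a cell touched by the key.

**One query.** Fix a cell, and condition on the digits and positions of features $1,\dots,t$, where $t\ge0$. For $t'>t$,
$$\mathbb P[\text{feature }t'\text{ touches the cell}]\le(6/p)\,4^{-(t'-t-1)}.\tag{5}$$
Indeed, every feature after feature $h$ touches only rows within $O(\ell_{h+1})=o(\ell_h^2/p)$ of $y_h$. Given the earlier digits, (2) shows that the four possible values of $y_h$ are at least $(3-o(1))\ell_h^2/p$ apart. So the row of the cell determines $n_{t+1},\dots,n_{t'-1}$ in turn. Given all the digits, at most six maps of a feature touch any one row. This leaves at most six starting positions, which proves (5).

**Many queries.** Consider a deterministic algorithm that reads a whole cell per query. Call a query a **record** if it touches a feature with a higher index than any touched before. Success within $q$ queries requires records with indices $t_1<\dots<t_s=m+1$, at some $s$ of those $q$ times.

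Before the $h$th record, the answers agree with those of the track that contains only features $1,\dots,t_{h-1}$, where $t_0:=0$. So once the time of that record is fixed, its cell is determined by those features. By (5), the probability of no overlap together with a given pattern of indices and times is at most
$$\prod_{h=1}^s(6/p)\,4^{-(t_h-t_{h-1}-1)}=(24/p)^s\,4^{-(m+1)}.$$
There are at most $2^mq^s/s!$ patterns with $s$ records. The total is therefore at most $2^{-m-2}e^{24q/p}$, which is at most $1/4$ for $q=mp/48$.

Conditioned on no overlap, the algorithm succeeds within $q$ queries with probability at most $1/2$. Its expected cost is thus at least $q/2$. Averaging over random seeds extends this to randomised algorithms. ∎

### 5.4 The Lower Bound

Lemmas 7 and 8 give a gap of two between hardness and width. Lemmas 4 and 5 amplify it, and Lemma 6 converts it into examples.

> **Theorem 3 (Polynomial price of properness).** *There are absolute constants $c>0$ and $k_0$ such that, for all $d\ge k\ge k_0$ and $\varepsilon\le1/4$, every proper collaborative learner for halfspaces with $\delta=0.1$ needs at least $k^c\,d/\varepsilon$ examples.*

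*Proof.* Fix $f$ as in Lemmas 7 and 8, with width $W=28p$ and size $S$. Let $F$ be its $h$-fold composition, where $h$ is the largest integer with $4(2S)^h\le k$. Then $F$ has width $W^h$ and size $(2S)^h$, and $\mathrm R(F)\ge(2W)^h/3$.

Take $r:=\lfloor d/(4W^h)\rfloor\ge d/(8W^h)$. The hypotheses of Lemma 6 hold, so
$$n\ \ge\ \frac r{40\varepsilon}\Big(\frac{2^h}3-1\Big)W^h\ \ge\ \frac d{320\,\varepsilon}\Big(\frac{2^h}3-1\Big).$$
Since $S$ is an absolute constant, $2^h=k^{\Omega(1)}$. ∎

Two remarks clarify the scope of this result.

First, the bound is information-theoretic. It holds for adaptive, randomised learners with unlimited computation, on noiseless data.

Second, bias terms and tie-breaking conventions do not help. Present each $a$ as $(a,+1)$ or $(-a,-1)$ with equal probability. An affine classifier with $a\cdot w\le0$ gets one of the two wrong, so the bound survives with a factor of two in $\varepsilon$.

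## 6 Discussion and Future Work

The results point to three suggestions.

### Suggestion #1: Keep the Validation Data

Retesting every player on fresh data after every update would multiply $k$ by the number of updates. Theorem 1 adds these quantities instead, because a batch that has raised no objection has had no influence on the classifier.

### Suggestion #2: Count the Scales

For a single distribution, the sample complexity of halfspaces does not depend on numerical precision. The same is true for collaborative learning by majority vote. For a single shared halfspace, Theorems 1 and 3 show that precision matters. The overhead is polylogarithmic whenever $1/\gamma$ is quasi-polynomial, and polynomial in the worst case.

### Suggestion #3: Look for Narrower Functions

The true exponent lies between $c$ and $1/2$. Lemma 6 turns any promise function whose query complexity greatly exceeds its width into a lower bound, so a better function would raise $c$ directly. It is also open whether Theorem 2 can be achieved in polynomial time.

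## 7 Conclusion

This paper has carried the Bayes point idea, that one average can inherit the guarantee of a whole ensemble, over to collaborative learning. With a margin, the centre of mass serves $k$ players from nearly as few examples as a majority vote. Without one, a balanced average still saves a factor of about $\sqrt k$ over the standard approach when $d\ge k$, but no single halfspace can match the vote up to logarithms.
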